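\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Intraday Portfolios beyond Logarithmic Utility]{Optimal Portfolio with L\'evy-Ornstein-Uhlenbeck Electricity Prices: Classical Solutions beyond Logarithmic Utility}
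\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an agent who trades intraday electricity at a price given by an Ornstein-Uhlenbeck process with jumps. Piccirilli and Vargiolu solved the Hamilton-Jacobi-Bellman equation of this problem for logarithmic utility and square integrable jumps, when the noise has either no Brownian part or finitely many jumps. We construct a classical solution and a continuous optimal feedback for all power, logarithmic and exponential utilities. Positions are bounded and exposed to a limited loss at each jump. The small jumps are arbitrary, the Brownian coefficient may vanish wherever jumps are present, and the only moment condition is the one needed for a finite value. The proof rests on a second-order estimate which uses no ellipticity, and an example shows that the resulting regularity is optimal. For power and logarithmic utility, upward jumps and a positive Brownian coefficient, we also remove the bound on long positions, provided that a scalar Riccati equation is solvable. This is always the case if the Brownian coefficient is constant or the relative risk aversion is at least one.
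\end{abstract}

\maketitle

\section{Introduction}

Wind and solar production can be forecast only imperfectly. The errors are corrected on intraday markets, where power is traded continuously until shortly before delivery. Prices on these markets revert to a mean level, display spikes and may become negative. An additive Ornstein-Uhlenbeck (OU) process with jumps reproduces all three features, and it is natural to ask how a small risk averse agent should trade at such a price.

For Gaussian prices and power utility the answer is explicit \cite{BB,EGV}; see also \cite{KO} and, for a recent treatment with consumption, \cite{Koz}. Our starting point is the work of Piccirilli and Vargiolu \cite{PV}, who allow for jumps. They take logarithmic utility, a L\'evy measure $\nu$ with finite second moment, and a compact set of positions for which no jump can exhaust the wealth. Their main result identifies the value function with a classical solution of the Hamilton-Jacobi-Bellman (HJB) equation in two cases: the Brownian coefficient $\sigma$ is identically zero, or $\sigma>0$ and $\nu$ is finite. The logarithm matters because it makes the optimal position independent of the value function, so that the equation is linear. They point out that this fails for power and exponential utility, and leave those cases unsolved.

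For such utilities the optimal strategy can be described by backward stochastic differential equations in very general models \cite{Mor,Nutz}, and for the logarithm it is known in any semimartingale market \cite{GK}. These descriptions do not give the smoothness of the value function. Classical solutions of the corresponding partial integro-differential equation (PIDE) have been obtained under structural conditions. In \cite{BKR,DK} the asset price is continuous and its coefficients depend on a factor driven by a subordinator. The recent paper \cite{AJRT} treats a specific factor, the $\alpha$-CIR process. The closest general result is due to Davis and Lleo \cite{DL2}, who build on \cite{Pham} and work in several dimensions; see \cite{DL1} for viscosity solutions. They assume bounded coefficients, a uniformly elliptic diffusion, factor jumps of finite variation, and that the factor and the assets never jump together. They note that the last condition appears essential to their argument. Here the factor is the asset itself, so all jumps are common, and we assume none of the other three conditions.

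Our main result, Theorem \ref{main}, extends that of \cite{PV} in the following ways.
\begin{enumerate}
\item It covers every power, logarithmic and exponential utility. The equation is then nonlinear in its nonlocal term.
\item It allows any behavior of the small jumps together with any continuous $\sigma\geq0$, as long as the noise does not vanish. For a Brownian motion combined with infinitely many jumps, this goes beyond \cite{PV} already for the logarithm.
\item The second moment of $\nu$ is replaced by a condition which is necessary for a finite value. The condition is void for exponential utility and for relative risk aversion above one.
\item Positions lie in a bounded interval, which may depend on time and may reach the solvency limits. If the price can always jump in both directions, the power and logarithmic problems are thus solved under the sole constraint of positive wealth.
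\end{enumerate}
As in \cite{PV}, a position may not be exposed to an unbounded loss at a single jump; we require this also for exponential utility. When all jumps are upward, solvency puts no bound on long positions. Theorem \ref{main2} solves this case for power and logarithmic utility, assuming that $\sigma>0$ and that a scalar Riccati equation has a solution on the whole trading period.

The central step is a bound on the second derivative of the value function with respect to the price. A shift of the initial price changes only the drift of the gains. We estimate its effect from both sides under the probability associated with the optimal wealth. This idea comes from the sensitivity analysis of Kramkov and S\^{\i}rbu \cite{KS}, which was applied to drift perturbations of continuous prices in \cite{LMZ,MS}. What we add is a bound which holds with jumps, is uniform in the state, and depends on the noise only through a truncated variance. It therefore survives an approximation of the noise by finitely many jumps, in the spirit of \cite{KD}. For unbounded positions we move the perturbation into the probability measure, as in \cite{BS}.

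The remaining sections are arranged as follows. Section 2 states the control problem and a Verification Theorem. Section 3 treats the optimal strategy, the existence of a regular solution and the main theorem. Unbounded positions are studied in Section 4, and Section 5 gives examples. Appendix A contains the auxiliary lemmas, including the second-order estimate, and Appendix B contains the longer proofs.

\section{The Optimal Portfolio Problem}

Let $W$ be a Brownian motion and $N$ a Poisson random measure with intensity $\nu(dy)\,du$, both relative to a filtration $(\mathcal F_u)$ satisfying the usual conditions. Let $\overline N$ be the compensated measure. We assume that the support of the L\'evy measure $\nu$ is bounded on at least one side, since otherwise every exposure to the jumps would risk insolvency. Changing the sign of the price if necessary, we take it to be bounded below. Fix $r>0$ such that $\supp\nu\subset[-r,\infty)$, and such that $\supp\nu\subset[-r,r]$ if the support is bounded. Write $\nu_0$ and $\nu_1$ for the restrictions of $\nu$ to $[-r,r]$ and $(r,\infty)$.

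Given $\lambda>0$ and continuous functions $b$, $\sigma\geq0$, $\psi\geq0$ on $[0,T]$, the price $S=S^{t,s}$ starts from $S(t)=s$ and solves
\begin{equation}\label{S}
\begin{split}
dS(u)&=-\lambda S(u)\,du+dL^0(u)+\psi(u)\int_{y>r}y\,N(dy,du),\\
dL^0(u)&=b(u)\,du+\sigma(u)\,dW(u)+\psi(u)\int_{|y|\leq r}y\,\overline N(dy,du).
\end{split}
\end{equation}
When $\nu$ has a second moment this is the model of \cite{PV}, up to a change of $b$. We denote by $S^0$ the solution obtained by deleting the jumps with $y>r$. Then $S\geq S^0$, and $\sup_u|S^0(u)|$ has all exponential moments.

To treat all utilities at once, put $\phi_p(z)=(e^{pz}-1)/p$ and $\phi_0(z)=z$. This function is increasing in $z$ and nondecreasing in $p$, and
\begin{equation}\label{add}
\phi_p(z+d)=\phi_p(z)+e^{pz}\phi_p(d).
\end{equation}
We fix $\eps\in\{0,1\}$ and $p<\eps$, with the following meaning.
\begin{description}
\item[$\eps=1$] The control $\pi$ is the number of MWh held per unit of wealth, so that $dX=X(u-)\pi\,dS$. We set $Z=\log X$ and $\ell(a)=\log(1+a)$. Then $U(X)=\phi_p(Z)$ is the power utility with relative risk aversion $1-p$, or the logarithm if $p=0$.
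\item[$\eps=0$] The control $\pi$ is the number of MWh held, so that $dX=\pi\,dS$. We set $Z=X$ and $\ell(a)=a$. Then $U(X)=\phi_p(Z)$ is the exponential utility with absolute risk aversion $-p$.
\end{description}
In both cases the jumps of $Z$ are $\ell(\pi\psi y)$. Moreover $\ell(a)\leq a$, $\ell'=e^{-\eps\ell}$ and $\ell''=-\eps(\ell')^2$.

Positions are restricted to $\Pi(t)=[\pi_1(t),\pi_2(t)]\cap\bR$, where $\pi_1\leq0$ is a continuous real function. We work in one of two regimes.
\begin{description}
\item[case B] $\pi_2\geq0$ is a continuous real function. We put $K=\max(\|\pi_1\|_\infty,\|\pi_2\|_\infty)$.
\item[case U] $\pi_2\equiv+\infty$, $\eps=1$, $\supp\nu\subset[0,\infty)$ and $\sigma>0$ on $[0,T]$.
\end{description}

\begin{assumption}\label{A1}
The following conditions hold.
\begin{enumerate}
\item[(a)] For each $t$, either $\sigma(t)>0$, or $\psi(t)>0$ and $\nu\neq0$.
\item[(b)] $1+\eps\pi\psi(t)y\geq0$ for all $t$, $\pi\in\Pi(t)$ and $y\in\supp\nu$. If $\nu_1\neq0$, then $\pi_1\equiv0$.
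\item[(c)] $\int y^p\,\nu_1(dy)<\infty$ if $0<p<1$, and $\int\log(1+y)\,\nu_1(dy)<\infty$ if $p=0$.
\end{enumerate}
\end{assumption}

\begin{definition}[Admissible controls and value function]
A predictable process $\pi$ on $[t,T]$ is admissible if $\pi(u)\in\Pi(u)$, $\int_t^T\pi^2du<\infty$ a.s.\ and, when $\eps=1$, the wealth stays positive. The value function is
$$
V(t,s,z)=\sup_\pi\bE[\phi_p(Z(T))],\qquad S(t)=s,\quad Z(t)=z,
$$
where an expectation is $-\infty$ if the negative part is not integrable.
\end{definition}

Following \cite{PV}, we look for $V$ in the form $\phi_p(z+g(t,s))$. Write $\Delta g=g(t,s+\psi(t)y)-g(t,s)$, and omit the argument $t$ of the coefficients. After division by $e^{p(z+g)}$, the HJB equation becomes
\begin{equation}\label{HJB}
g_t+\cL g+f^*=0,\qquad g(T,\cdot)=0,\qquad f^*(t,s):=\sup_{\pi\in\Pi(t)}f(\pi;t,s),
\end{equation}
where
\begin{align}
\cL g&=(b-\lambda s)g_s+\tfrac12\sigma^2g_{ss}+\int[\Delta g-\psi y\,g_s]\,\nu_0(dy),\notag\\
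f(\pi;t,s)&=(b-\lambda s)\pi+\tfrac12\sigma^2\bigl(p(\pi+g_s)^2-\eps\pi^2\bigr)\label{f}\\
&\quad+\int\bigl[\phi_p\bigl(\ell(\pi\psi y)+\Delta g\bigr)-(\pi\psi y+\Delta g)1_{\{y\leq r\}}\bigr]\nu(dy).\notag
\end{align}
Here $\cL$ is the generator of $S^0$. The function $f$ depends on $g$, and may equal $-\infty$ at an endpoint of $\Pi(t)$.

\begin{definition}[Classical solutions]
Let $\cC_0$ be the set of functions $g\geq0$ on $[0,T]\times\bR$ such that $g$ and $g_s$ are continuous and $g_s$ is locally Lipschitz in $s$, uniformly in $t$. If $\nu_1\neq0$, we also require $g_s$ to be nonpositive and bounded on each set $[0,T]\times[-R,\infty)$. Let $\cC$ consist of those $g\in\cC_0$ for which $g_t$ exists and is continuous, and $g_{ss}$ exists and is continuous on $\{t:\sigma(t)>0\}\times\bR$. A classical solution is a function $g\in\cC$ satisfying \eqref{HJB} at every point, with $\sigma^2g_{ss}:=0$ where $\sigma=0$.
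\end{definition}

The large jumps are controlled as follows. If $\nu_1\neq0$ and $g\in\cC_0$, then for $y>r$ and $\pi\geq0$
\begin{equation}\label{tail}
\phi_p(-g(t,s))\leq\phi_p\bigl(\ell(\pi\psi y)+\Delta g\bigr)\leq\phi_p\bigl(\ell(\pi\|\psi\|_\infty y)\bigr).
\end{equation}
The $\nu_1$-integral of the last term is at most $C(1+\pi)$. This is clear for $p<0$. For $p\geq0$ it follows from $1+\pi a\leq(1+\pi)(1+a)$ for $a\geq0$, together with \eqref{add} and Assumption \ref{A1}(c).

\begin{theorem}[Verification Theorem]\label{ver}
Let Assumption \ref{A1} hold, in case B or U, and let $g\in\cC$.
\begin{enumerate}
\item If $g_t+\cL g+f^*\leq0$, then $V(t,s,z)\leq\phi_p(z+g(t,s))$.
\item Let $g$ be a classical solution for which $f^*$ is continuous and is attained by a continuous function $\pi^*(t,s)$ with $\nu\{y:1+\eps\pi^*\psi y=0\}=0$. Suppose that $p<0$, or that we are in case B and $g_s$ is bounded. Then $V(t,s,z)=\phi_p(z+g(t,s))$, and $\pi^*(u,S(u-))$ is an optimal strategy.
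\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{Optimal Control and Value Function for Bounded Positions}

We first study the maximization in \eqref{HJB} for a given $g$. We then construct $g$ and apply the Verification Theorem.

\subsection{Optimal strategy}
The next proposition is stated for both regimes, because it is used again in Section 4.

\begin{prop}\label{static}
Let Assumption \ref{A1} hold, in case B or U, and let $g\in\cC_0$. Then $f(\cdot;t,s)$ has a unique maximizer $\pi^*(t,s)$ in $\Pi(t)$, and $\nu\{y:1+\eps\pi^*\psi y=0\}=0$. The functions $\pi^*$ and $f^*$ are continuous, and $f^*$ is locally Lipschitz in $s$, uniformly in $t$.
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
An interior maximizer is the solution of
$$
b-\lambda s-(\eps-p)\sigma^2\pi+p\sigma^2g_s+\int\psi y\bigl[e^{(p-\eps)\ell(\pi\psi y)+p\Delta g}-1_{\{y\leq r\}}\bigr]\nu(dy)=0.
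$$
For $p=0$ this is the first order condition of \cite{PV}. For $p\neq0$ the agent also hedges changes in future opportunities, through the term $p\sigma^2g_s$ and through the weight $e^{p\Delta g}$ on the jumps.
\end{remark}

\subsection{Existence of regular solutions}
In Appendix A we replace the Brownian motion by small symmetric jumps and truncate $\nu$. The resulting equations can be solved along characteristics, and their solutions obey bounds which do not depend on the approximation. We now pass to the limit.

\begin{prop}\label{exist}
Under Assumption \ref{A1}, in case B, there is a classical solution $g$ of \eqref{HJB} such that $|g_s|\leq K$ and $g_s$ is Lipschitz in $s$, uniformly in $t$.
\end{prop}
\begin{proof}
Let $g_n\geq0$ be the functions of Lemma \ref{scheme}. By Lemma \ref{key}, $\partial_sg_n$ exists, is bounded by $K$, and is Lipschitz in $s$ uniformly in $t$ and $n$. Since $g_n$ is continuous, $\partial_sg_n$ is jointly continuous. Hence $g_n\in C^1$, and \eqref{char} can be written as
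\begin{equation}\label{HJBn}
\partial_tg_n+\cL_ng_n+f_n^*=0,\qquad f_n^*=\max_{\pi\in(1-1/n)\Pi(t)}f_n(\pi;t,s).
\end{equation}
To obtain $\cL_ng_n$ and $f_n$ from $\cL g$ and $f$, replace $g$ by $g_n$, restrict $\nu$ to $\{1/n<|y|\leq n\}$, and replace the two terms containing $\sigma^2$ respectively by
$$
\frac{n^2}2\sum_\pm d_\pm,\qquad\frac{n^2}2\sum_\pm\bigl[\phi_p\bigl(\ell(\pm\pi\sigma/n)+d_\pm\bigr)-d_\pm\bigr],
$$
where $d_\pm=g_n(t,s\pm\sigma/n)-g_n(t,s)$. We have $d_\pm=\pm\sigma\,\partial_sg_n/n+O(n^{-2})$. So the first expression is bounded, and by Taylor's formula the second equals
$$
\tfrac12\sigma^2\bigl(p(\pi+\partial_sg_n)^2-\eps\pi^2\bigr)+O(1/n),
$$
uniformly in all variables.

The integrand in $f_n$ is uniformly $O(y^2)$ near $y=0$, is bounded above for $|y|\leq r$, and satisfies \eqref{tail}. Therefore $|\cL_ng_n|$ and $f_n^*$ are at most $C(1+|s|)$, and \eqref{HJBn} gives $0\leq g_n\leq C(1+|s|)$. By \eqref{tail} again, $f_n(0;t,s)$ is locally bounded uniformly in $n$. The same then holds for $f_n^*$ and $\partial_tg_n$. Along a subsequence, $g_n$ thus converges locally uniformly to some $g$. The second-order bound gives $\partial_sg_n\to g_s$ locally uniformly. So $g\in\cC_0$, and $g$ satisfies the stated bounds.

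Fix $\delta\in(0,1)$. On $(1-\delta)\Pi(t)$ we have $1+\eps\pi\psi y\geq\delta$. By dominated convergence, $f_n\to f$ uniformly for $\pi\in(1-\delta)\Pi(t)$ and $(t,s)$ in compact sets. Concavity in $\pi$ yields
\begin{equation}\label{inner}
0\leq f^*-\max_{(1-\delta)\Pi(t)}f\leq\delta\,\bigl(f^*-f(0;t,s)\bigr),
\end{equation}
and likewise for $f_n$ when $n\geq1/\delta$. Hence $f_n^*\to f^*$ locally uniformly. The second difference in $\cL_ng_n$ converges to $\frac12\sigma^2g_{ss}$ as a distribution in $s$, and the other terms converge locally uniformly. We conclude that
$$
g(t,\cdot)=\int_t^T(\cL g+f^*)(u,\cdot)\,du
$$
in the sense of distributions. By Proposition \ref{static} and Lemma \ref{reg}, $g$ is a classical solution.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold, in case B. Then \eqref{HJB} has exactly one classical solution $g$ with bounded $g_s$. It satisfies $|g_s|\leq K$, and $g_s$ is Lipschitz in $s$, uniformly in $t$. The value function is
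$$
V(t,s,z)=\phi_p\bigl(z+g(t,s)\bigr),
$$
and the continuous function $\pi^*$ of Proposition \ref{static} is an optimal Markov policy.
\end{theorem}
\begin{proof}
Existence and the bounds are given by Proposition \ref{exist}. By Proposition \ref{static}, Theorem \ref{ver}(2) applies to every classical solution with bounded $g_s$. This proves the last two assertions, and also uniqueness, because $V$ determines $g$.
\end{proof}

For the logarithm we obtain the representation of \cite{PV} without their alternative on $(\sigma,\nu)$.

\begin{corollary}\label{log}
In Theorem \ref{main}, let $p=0$, and let $F$ be the function $f^*$ computed with $g\equiv0$. Then
$$
g(t,s)=\bE\left[\int_t^TF(u,S^{t,s}(u))\,du\right].
$$
\end{corollary}
\begin{proof}
For $p=0$ we have $f^*=F+\int\Delta g\,\nu_1(dy)$ and $F\geq0$. By \eqref{ito} with $\pi=0$, the process $g(u,S(u))+\int_t^uF(v,S(v))\,dv$ is a local martingale. Since $0\leq g(u,S(u))\leq g(u,S^0(u))\leq C(1+|S^0(u)|)$, the formula follows by localization, using dominated and monotone convergence.
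\end{proof}

\begin{remark}[Solvency constraints]\label{solv}
Let $\eps=1$ and $\psi>0$, and let $m<0<M\leq\infty$ be the infimum and supremum of $\supp\nu$. Every strategy with positive wealth takes values, almost everywhere, in $[-1/(\psi M),-1/(\psi m)]$. This interval satisfies Assumption \ref{A1}(b), so Theorem \ref{main} solves the problem with no artificial constraint.
\end{remark}

\begin{remark}[Necessity of the moment condition]
If Assumption \ref{A1}(c) fails and $\psi\pi_2$ is not identically zero on $(t,T)$, then $V(t,s,z)=+\infty$. Indeed, take an interval $I=(t_1,t_2]\subset(t,T)$ on which $\psi$ and $\pi_2$ are bounded away from zero, and take $R$ with $\bP(|S(t_1)|\leq R)>0$. On this event, hold a small constant $\pi>0$ during $I$, up to and including the first time $\tau\in I$ of a jump $y>r$. Then $Z(T)=Z'+\log(1+\pi\psi(\tau)y)$ when such a jump occurs, and $Z(T)=Z'$ otherwise. Here $Z'$ is integrable and $y$ is independent of $(Z',\tau)$. The expected utility is therefore infinite.
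\end{remark}

\section{Removing the Bound on Long Positions}

In this section we are in case U, and Assumption \ref{A1} holds. For $p>0$ the value may be infinite already in Gaussian markets with a mean-reverting risk premium \cite{KO}. We rule this out by a condition which does not involve the jumps.

\begin{assumption}\label{A2}
The Riccati equation
\begin{equation}\label{ric}
(1-p)a'+p\sigma^2a^2-2\lambda a+\lambda^2/\sigma^2=0,\qquad a(T)=0,
\end{equation}
has a solution on $[0,T]$.
\end{assumption}

\begin{remark}
Solutions of \eqref{ric} stay nonnegative backwards in time. If $p\leq0$, then $-(1-p)a'\leq\lambda^2/\sigma^2$, so the assumption always holds. If $0<p<1$, it holds whenever $\sigma\in C^1$ and $\sigma'\geq-\lambda\sigma/(1+\sqrt p)$. Indeed, the function $\lambda/(\sqrt p\,\sigma^2)$ then makes the left-hand side of \eqref{ric} nonpositive, and is thus an upper bound for $a$. In particular, a constant $\sigma$ is allowed for every horizon.
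\end{remark}

\begin{lemma}\label{barrier}
Under Assumption \ref{A2} there is $\bar g\in\cC$ such that $\bar g_t+\cL\bar g+f^*\leq0$, with $f^*$ computed from $\bar g$, and $\bar g\leq C(1+s^2)$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Let $g^k$ and $\pi^k$ be given by Theorem \ref{main} for the intervals $[\pi_1(t),k]$, $k\geq1$. The sequence $g^k$ is nondecreasing, and $0\leq g^k\leq\bar g$ by Theorem \ref{ver}(1). The estimate of Lemma \ref{key} depends on $k$, so we need a substitute.

\begin{prop}\label{unif}
Under Assumption \ref{A2}, the function $g^k_s$ and its Lipschitz constant in $s$ are bounded on each set $[0,T]\times[-R,R]$, uniformly in $k$. If $\nu_1\neq0$, the same holds on $[0,T]\times[-R,\infty)$.
\end{prop}
\begin{proof}
The constants below depend on $(t,s)$ only through a bound for $\bar g(t,\cdot)$ on $[s-2-|p|,s+2+|p|]$. This suffices, since $\bar g$ is nonincreasing in $s$ when $\nu_1\neq0$.

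Let $p=0$. The function $F$ of Corollary \ref{log} is the maximum over $\pi$ of $-\lambda s\pi$ plus a function of $(t,\pi)$ which is strongly concave in $\pi$, with modulus $\min\sigma^2$. So $F$ is convex in $s$, and $F_s$ is Lipschitz with constant $\lambda^2/\min\sigma^2$. As $S^{t,s}(u)$ is affine in $s$ with slope at most one, $g^k$ is convex in $s$ and its second differences are at most $Ch^2$. Convexity and $0\leq g^k\leq\bar g$ bound the first derivative.

Let $p\neq0$. Fix $(t,s)$ and unit initial wealth. Let $X^*$ be the optimal terminal wealth for the $k$-th problem, and define $d\bP^*=(X^*)^pe^{-pg^k(t,s)}d\bP$. If $X$ is another admissible terminal wealth, so is $(1-\delta)X^*+\delta X$. Differentiating the expected utility at $\delta=0$, by monotone convergence, we get
\begin{equation}\label{num}
\bE^*[X/X^*]\leq1.
\end{equation}
Put
$$
B=-\lambda\int_t^T\frac{dW}{\sigma},\qquad\alpha=\lambda^2\int_t^T\frac{du}{\sigma^2},\qquad D_h=e^{hB-\alpha h^2/2}.
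$$
By Girsanov's theorem, under $D_h\,d\bP$ the process $S+h$ is a price process \eqref{S} started at $s+h$. It has the same increments as $S$, and Theorem \ref{main} holds on any filtered space. Therefore $G(h):=g^k(t,s+h)-g^k(t,s)$ satisfies
$$
G(h)=\sup_X\frac1p\log\bE^*\bigl[D_h(X/X^*)^p\bigr].
$$
Choosing $X=X^*$ gives a lower bound. An upper bound follows from \eqref{num} and H\"older's inequality, which is used in reverse form when $p<0$. With $\Lambda(h)=\log\bE^*[e^{hB}]$, the two bounds read
\begin{equation}\label{sand}
\frac1p\Lambda(h)\leq G(h)+\frac{\alpha h^2}{2p}\leq\frac{1-p}p\Lambda\Bigl(\frac h{1-p}\Bigr).
\end{equation}
If $p>0$, use the left inequality with $h=\pm1$. If $p<0$, use the right one with $h=\pm(1-p)$. Since $0\leq g^k\leq\bar g$, in both cases $\Lambda(\pm1)\leq C$, so that $\bE^*[e^{|B|}]\leq C$. It follows that $\Lambda(h)=h\,\bE^*[B]+O(h^2)$ for small $h$, uniformly in $k$. By \eqref{sand},
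$$
\bigl|G(h)-h\,\bE^*[B]/p\bigr|\leq Ch^2.
$$
This bounds $g_s^k=\bE^*[B]/p$. Adding the expansion at $s$ with increment $h$ to the one at $s+h$ with increment $-h$ bounds its Lipschitz constant.
\end{proof}

\begin{theorem}\label{main2}
Let Assumptions \ref{A1} and \ref{A2} hold, in case U. Then $V(t,s,z)=\phi_p(z+g(t,s))$, where $g$ is a classical solution of \eqref{HJB} and $g\leq C(1+s^2)$. It is the smallest classical solution, and the only one if $p<0$. The continuous function $\pi^*$ of Proposition \ref{static} is an optimal Markov policy.
\end{theorem}
\begin{proof}
Let $g=\lim g^k\leq\bar g$, and let $f^k$ be the function \eqref{f} computed from $g^k$. By Proposition \ref{unif}, the coercivity bound \eqref{coer} holds for $f^k$ with a locally uniform constant independent of $k$. Also $f^k(0;t,s)$ is locally bounded uniformly in $k$. Hence so are $\pi^k$, $f^k(\pi^k)$ and, by the equation, $g^k_t$. Thus $g^k\to g$ and $g^k_s\to g_s$ locally uniformly, and $g\in\cC_0$.

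On a compact set of $(t,s)$, all the maximizations can be restricted to one bounded interval. As in the proof of Proposition \ref{exist}, dominated convergence and \eqref{inner} give $f^k(\pi^k)\to f^*$ locally uniformly. Proposition \ref{static} and Lemma \ref{reg} then show that $g$ is a classical solution. By Fatou's lemma, every limit point of $\pi^k(t,s)$ maximizes $f(\cdot;t,s)$, so $\pi^k\to\pi^*$ pointwise.

Theorem \ref{ver}(1) gives $V\leq\phi_p(z+g)$, and the reverse inequality holds because $V\geq\phi_p(z+g^k)$ for all $k$. The same theorem shows that $g$ is the smallest classical solution. For $p<0$, uniqueness and optimality follow from Theorem \ref{ver}(2).

Let $p\geq0$, and let $X^k$ and $X^*$ be the terminal wealths produced by $\pi^k$ and $\pi^*$. The strategies converge pointwise and are dominated by a locally bounded process. Their integrals against $S$ therefore converge in the semimartingale topology. The stability of stochastic exponentials \cite[Chapter V]{Pro} gives $X^k\to X^*$ in probability. Since $(X^j+X^k)/2$ is admissible and $\bE[U(X^k)]\to V$, the nonnegative variable
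$$
U\Bigl(\frac{X^j+X^k}2\Bigr)-\frac{U(X^j)+U(X^k)}2
$$
tends to zero in $L^1$ as $j,k\to\infty$. For $p>0$ it is at least $c\,|(X^j)^{p/2}-(X^k)^{p/2}|^2$, by homogeneity and strict concavity. For $p=0$ it equals $\log\cosh(d/2)\geq c\min(d^2,|d|)$, where $d=\log(X^j/X^k)$. In both cases $U(X^k)$ is a Cauchy sequence in $L^1$. Hence $\bE[U(X^*)]=V$.
\end{proof}

\section{Examples}

\subsection{Optimality of the regularity}
Where $\sigma=0$, Theorem \ref{main} gives a Lipschitz $g_s$ but does not give $g_{ss}$. This cannot be improved, even in the setting of \cite{PV}. Take $\eps=1$, $p=0$, $\sigma\equiv0$, $\psi\equiv1$, $\nu=\delta_1$, $r=1$, $b(t)=-\lambda t$ and $\Pi=[0,1]$. The process $\mu(u)=b(u)-\lambda S(u)$ solves $\mu'=-\lambda\mu$ between jumps and drops by $\lambda$ at each jump. As a function of $\mu$, the source term of Corollary \ref{log} is
$$
F(\mu)=0\quad(\mu\leq0),\qquad F(\mu)=-\mu-\log(1-\mu)\quad(0\leq\mu\leq1/2).
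$$
If $\mu_0=-\lambda(t+s)$ is smaller than $\min(\lambda,1/2)$, then $\mu$ is negative after the first jump. Thus
$$
g(t,s)=\int_0^{T-t}e^{-v}F(\mu_0e^{-\lambda v})\,dv=\frac{1-e^{-(1+2\lambda)(T-t)}}{2(1+2\lambda)}(\mu_0^+)^2+O(|\mu_0|^3).
$$
For every $t<T$, the derivative $g_{ss}$ fails to exist at $s=-t$.

\subsection{Pareto spikes}
The numerical example of \cite{PV} has $\sigma\equiv0$, $\psi\equiv1$ and compound Poisson jumps with a Pareto law of index $2.5406$. With $\Pi=[0,\pi_2]$, Theorem \ref{main} solves it for every power and exponential utility. Any other tail index is allowed if $p\leq0$, and any index larger than $p$ if $p>0$.

In this model the bound on positions cannot be dropped for all initial prices. Suppose that $\sigma\equiv0$ and that the jumps are positive and of finite variation. If $s$ is low enough, the price increases strictly until it has gained one unit or time $T$ is reached. Holding an arbitrarily large amount until then gives $V=\sup U$. We do not treat unbounded positions when $\sigma$ vanishes and the one-sided jumps have infinite variation, nor unbounded positions for exponential utility.

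\appendix

\section{}

We construct here the approximations used in Proposition \ref{exist}. In Lemmas \ref{scheme} and \ref{key} we are in case B, Assumption \ref{A1} holds, and $n>\max(2,r,2K\|\sigma\|_\infty)$.

Let $\nu^n$ be the finite measure which equals $\nu$ on $\{1/n<|y|\leq n\}$ and gives mass $n^2/2$ to each of two additional marks $+$ and $-$. Define
$$
\Gamma(t,y)=\psi(t)y,\qquad\Gamma(t,\pm)=\pm\frac{\sigma(t)}n,\qquad\beta(t)=b(t)-\psi(t)\int_{1/n<|y|\leq r}y\,\nu(dy).
$$
Put $\Pi_n=(1-1/n)\Pi$. Then $\Gamma$ is bounded, and $1+\eps\pi\Gamma\geq1/n$ for $\pi\in\Pi_n(t)$. With $\Delta_\Gamma g=g(t,s+\Gamma)-g(t,s)$, let
$$
H(\pi;t,s)=(\beta-\lambda s)\pi+\int\phi_p\bigl(\ell(\pi\Gamma)+\Delta_\Gamma g\bigr)\,d\nu^n.
$$
The approximating equation is
\begin{equation}\label{char}
g(t,s)=\int_t^T\max_{\pi\in\Pi_n(u)}H(\pi;u,\gamma(u))\,du,\qquad\gamma'=\beta-\lambda\gamma,\quad\gamma(t)=s.
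\end{equation}

\begin{lemma}\label{scheme}
Equation \eqref{char} has a continuous solution $g_n\geq0$ which is $K$-Lipschitz in $s$. If $\pi_1\equiv0$, it is nonincreasing in $s$.
\end{lemma}
\begin{proof}
In $H$, replace $\Delta_\Gamma g$ by its projection onto $[-K|\Gamma|,K|\Gamma|]$. Then $\phi_p$ is evaluated on a bounded set. Picard iteration in the norm $\|g(t,\cdot)\|=\sup_s|g(t,s)|/(1+|s|)$ yields a continuous solution $g$ of the modified equation, with linear growth.

We use a comparison argument. Let $d$ be continuous, of linear growth and $C^1$ along every characteristic $\gamma$. Suppose that $d(T,\cdot)=0$ and
\begin{equation}\label{comp}
-\frac{d}{du}\,d(u,\gamma(u))\leq C\int\bigl(\Delta_\Gamma d(u,\gamma(u))\bigr)^+d\nu^n.
\end{equation}
Where $d(u,\gamma(u))>0$, the integrand is at most $d^+(u,\gamma(u)+\Gamma)$. Hence $\|d^+(t,\cdot)\|\leq C\int_t^T\|d^+(u,\cdot)\|\,du$, and $d\leq0$ by Gronwall's lemma.

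Taking $\pi=0$ in the maximum shows that $d=-g$ satisfies \eqref{comp}. So $g\geq0$. Next fix $h\in\bR$. The curve $\gamma(u)+he^{-\lambda u}$ is again a characteristic. Therefore $\tilde g(t,s)=g(t,s+he^{-\lambda t})$ solves the modified equation with the extra term $-\lambda\pi he^{-\lambda u}$ inside the maximum. Let $\kappa$ be the supremum of $-\pi h$ over $u\in[0,T]$ and $\pi\in\Pi(u)$. Since $\phi_p$ and the projection are nondecreasing and Lipschitz on the relevant sets,
$$
d=\tilde g-g-\kappa(e^{-\lambda t}-e^{-\lambda T})
$$
satisfies \eqref{comp}. Thus $\tilde g-g\leq\kappa e^{-\lambda t}$. We have $\kappa\leq K|h|$, and $\kappa=0$ if $h>0$ and $\pi_1\equiv0$. This proves the Lipschitz bound and the monotonicity. In particular the projection is inactive, so $g$ solves \eqref{char}.
\end{proof}

\begin{lemma}\label{key}
For all large $n$, the function $g_n$ is differentiable in $s$, and $\partial_sg_n$ is Lipschitz in $s$ with a constant independent of $t$ and $n$.
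\end{lemma}
\begin{proof}
Write $g=g_n$. Fix $q\in(p,\eps)$ and put $C_1=K(2\eps-p+|p|)$. By Assumption \ref{A1}(a) and the continuity of $\sigma$ and $\psi$, there is $c_0>0$ such that
\begin{equation}\label{var}
\int\Gamma^2e^{-C_1|\Gamma|}\,d\nu^n\geq c_0\qquad\text{for all $t$ and all large $n$.}
\end{equation}
In particular $H$ is strictly concave in $\pi$, and has a unique maximizer, continuous in $(t,s)$.

\emph{Step 1: change of measure.} Let $N^n$ be a Poisson random measure with intensity $d\nu^n\,du$. For predictable $\pi$ with values in $\Pi_n$, consider
$$
dS=(\beta-\lambda S)\,du+\int\Gamma\,dN^n,\qquad dZ^\pi=\pi(\beta-\lambda S)\,du+\int\ell(\pi\Gamma)\,dN^n,
$$
with $S(t)=s$ and $Z^\pi(t)=0$. Between jumps $S$ follows a characteristic. So, by \eqref{char}, the process $\phi_p(Z^\pi+g(u,S))$ has drift $e^{p(Z^\pi+g)}(H(\pi)-\max H)$. Both $|S|$ and $|Z^\pi|$ are bounded by a constant times one plus the number of jumps. Hence the local martingales in this proof are martingales, and
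$$
\phi_p(g(t,s))=\max_\pi\bE[\phi_p(Z^\pi(T))].
$$
The maximum is attained by the strategy $\pi^*$ which maximizes $H(\cdot;u,S(u-))$. Write $Z^*=Z^{\pi^*}$.

The martingale $\exp\{p(Z^*+g(u,S)-g(t,s))\}$ is the density process of a probability $\bP^*$. Under $\bP^*$, the measure $N^n$ has intensity $\rho\,d\nu^n\,du$, with the bounded factor
$$
\rho=\exp\bigl\{p\bigl(\ell(\pi^*\Gamma)+\Delta_\Gamma g(u,S(u-))\bigr)\bigr\}.
$$
Starting from $s+h$ instead of $s$ changes $Z^\pi(T)$ by $-hI^\pi$, where
$$
I^\pi=\lambda\int_t^Te^{-\lambda(u-t)}\pi(u)\,du,\qquad|I^\pi|\leq K.
$$
Set $G=g(t,s+h)-g(t,s)$. For every constant $a$, we get from \eqref{add}
\begin{equation}\label{rep}
\phi_p(G-a)=\max_\pi\bE^*\bigl[\phi_p\bigl(Z^\pi(T)-Z^*(T)-hI^\pi-a\bigr)\bigr].
\end{equation}
Put $w=-\bE^*[I^{\pi^*}]$ and $\eta=-h(I^{\pi^*}+w)$. Then $\bE^*[\eta]=0$ and $|\eta|\leq2K|h|$. Consequently, for each fixed $\theta\in\bR$ and $|h|\leq1$,
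\begin{equation}\label{eta}
|\bE^*[\phi_\theta(\eta)]|\leq Ch^2.
\end{equation}
Taking $\pi=\pi^*$ and $a=hw$ in \eqref{rep} gives $\phi_p(G-hw)\geq-Ch^2$. Since $|G-hw|\leq2K$, we obtain $G-hw\geq-Ch^2$.

\emph{Step 2: the cost of deviating from $\pi^*$.} For fixed $u$ and $\omega$, define on $\Pi_n(u)$
$$
k(\pi)=(\pi-\pi^*)(\beta-\lambda S(u-))+\int\phi_q\bigl(\ell(\pi\Gamma)-\ell(\pi^*\Gamma)\bigr)\rho\,d\nu^n.
$$
Then $k(\pi^*)=0$ and $k'(\pi^*)=\partial_\pi H(\pi^*)$, so $k'(\pi^*)(\pi-\pi^*)\leq0$. Moreover
$$
k''(\pi)=-(\eps-q)\int\Gamma^2\exp\bigl\{(q-2\eps)\ell(\pi\Gamma)+(p-q)\ell(\pi^*\Gamma)+p\Delta_\Gamma g\bigr\}\,d\nu^n.
$$
The coefficients $q-2\eps$ and $p-q$ are negative, both values of $\ell$ are at most $K|\Gamma|$, and $|\Delta_\Gamma g|\leq K|\Gamma|$. So the exponent is at least $-C_1|\Gamma|$. By \eqref{var},
$$
k(\pi)\leq-c(\pi-\pi^*)^2,\qquad c=(\eps-q)c_0/2.
$$
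For a strategy $\pi$, let $\Xi(u)=Z^\pi(u)-Z^*(u)+c\int_t^u(\pi-\pi^*)^2dv$. Under $\bP^*$, the process $\phi_q(\Xi)$ has drift $e^{q\Xi}(k(\pi)+c(\pi-\pi^*)^2)\leq0$. Hence
\begin{equation}\label{Xi}
\bE^*[\phi_q(\Xi(T))]\leq0.
\end{equation}

\emph{Step 3: the upper bound.} With $C_2=\lambda/(8c)$ we have
$$
-h(I^\pi-I^{\pi^*})\leq c\int_t^T(\pi-\pi^*)^2du+C_2h^2,
$$
and therefore
$$
Z^\pi(T)-Z^*(T)-hI^\pi-hw-C_2h^2\leq\Xi(T)+\eta.
$$
Let $\theta=pq/(q-p)$. The function $\xi\mapsto\phi_p(\xi+\eta)-\phi_q(\xi)$ has its maximum at $\xi=p\eta/(q-p)$, where it equals $\phi_\theta(\eta)$. Thus
$$
\phi_p(\xi+\eta)\leq\phi_q(\xi)+\phi_\theta(\eta)\qquad\text{for all real $\xi$ and $\eta$.}
$$
Together with \eqref{rep}, \eqref{eta} and \eqref{Xi}, this gives $\phi_p(G-hw-C_2h^2)\leq Ch^2$. The argument of $\phi_p$ is bounded for $|h|\leq1$, so $G-hw\leq Ch^2$.

We have proved that
$$
|g(t,s+h)-g(t,s)-hw|\leq Ch^2,\qquad|h|\leq1,
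$$
with $C$ independent of $n$, $t$ and $s$. Hence $g_s(t,s)=w$. Adding the expansion at $s+h$ with increment $-h$ yields $|g_s(t,s+h)-g_s(t,s)|\leq2C|h|$.
\end{proof}

The last lemma provides the second derivative at the times when the Brownian motion is present.

\begin{lemma}\label{reg}
Let $g\in\cC_0$, and let $F$ be continuous and locally Lipschitz in $s$, uniformly in $t$. Suppose that, for every $t$,
$$
g(t,\cdot)=\int_t^T(\cL g+F)(u,\cdot)\,du
$$
as distributions on $\bR$. Then $g\in\cC$ and $g_t+\cL g+F=0$ at every point.
\end{lemma}
\begin{proof}
Let $\zeta\in C_c^\infty(\bR)$. The function $v=\zeta g$ satisfies the same identity with $F$ replaced by
$$
\tilde F=\zeta F-g\,\cL\zeta-\sigma^2\zeta'g_s-\int\Delta\zeta\,\Delta g\,\nu_0(dy).
$$
This function is continuous, compactly supported, and Lipschitz in $s$ uniformly in $t$. For the last term, note that $\Delta\zeta\,\Delta g$ and its Lipschitz constant are both $O(y^2)$.

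Mollify $v$ in $s$ at scale $\delta$. The result is of class $C^{1,2}$, and it solves the equation with source $\tilde F$ up to a uniform error $O(\delta)$. Indeed, the only term of $\cL$ which does not commute with convolution is $-\lambda s\,\partial_s$, and $v_s$ is bounded. Applying It\^o's formula and letting $\delta\to0$, we find
$$
v(t,s)=\int_t^T\bE[\tilde F(u,S^0(u))]\,du,\qquad S^0(t)=s.
$$
In law, $S^0(u)=se^{-\lambda(u-t)}+\sqrt{A}\,\xi+J$. Here $A=\int_t^ue^{-2\lambda(u-u')}\sigma(u')^2du'$, the variable $\xi$ is standard normal, and $J$ is independent of $\xi$, does not depend on $s$, and is continuous in probability in $t$.

If $\sigma(t_0)>0$, then $A\geq c(u-t)$ for all $t$ near $t_0$ and all $u\in(t,T]$. For such $t$ and $u$,
$$
\partial_{ss}\bE[\tilde F(u,S^0(u))]=e^{-2\lambda(u-t)}A^{-1}\,\bE\bigl[\tilde F(u,S^0(u))(\xi^2-1)\bigr].
$$
This is continuous in $(t,s)$. Since $\tilde F$ is Lipschitz and $\bE[\xi^2-1]=0$, it is bounded by $CA^{-1/2}\leq C(u-t)^{-1/2}$. Integrating in $u$ shows that $v_{ss}$ exists and is continuous for $t$ near $t_0$. As $\zeta$ is arbitrary, the same holds for $g_{ss}$.

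Because $g_{ss}$ is locally bounded, $\sigma^2g_{ss}$ is also continuous at the zeros of $\sigma$. The integral term of $\cL g$ is continuous by dominated convergence. So $\cL g+F$ is continuous, the assumed identity holds pointwise, and we may differentiate it in $t$.
\end{proof}

\section{}

This appendix contains the proofs postponed from Sections 2--4.

\subsection*{Proof of Theorem \ref{ver}}
Mollify $g$ in $s$. The mollifications are of class $C^{1,2}$ and converge locally uniformly together with their first derivatives. Their second derivatives in $s$ are locally uniformly bounded, and converge pointwise where $\sigma>0$. Passing to the limit, we see that It\^o's formula holds for $g(u,S(u))$. Thus, if $\pi$ is admissible and $u\mapsto f(\pi(u);u,S(u))$ is a.s.\ integrable, the process $Y=\phi_p(Z+g(u,S))$ satisfies
\begin{equation}\label{ito}
dY=e^{p(Z+g)}\bigl(g_t+\cL g+f(\pi)\bigr)\,du+d(\text{local martingale}).
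\end{equation}

\emph{Part (1), $\eps=1$.} Let $X$ be an admissible wealth starting from $x$, and let $\delta>0$. Then $X+\delta$ is the wealth of the admissible strategy $\pi^\delta=\pi X_-/(X_-+\delta)$. Since $1+\pi^\delta\psi y\geq\delta/(X_-+\delta)$, we have $|f(\pi^\delta)|\leq C(1+\pi^2)$ with a finite random constant $C$. So \eqref{ito} applies, and the corresponding $Y$ is a local supermartingale. It is bounded below by $\phi_p(\log\delta)$, because $g\geq0$, and is therefore a supermartingale. Hence
$$
\bE[U(X(T))]\leq\bE[Y(T)]\leq\phi_p\bigl(\log(x+\delta)+g(t,s)\bigr),
$$
and we let $\delta\to0$.

\emph{Part (1), $\eps=0$.} Here $p<0$ and $|\pi|\leq K$. We may assume that $z=0$ and $\bE[e^{pZ(T)}]<\infty$. The variable
$$
B=2\sup_u\Bigl|\int_t^u\pi\,dL^0\Bigr|+\lambda KT\sup_u|S^0(u)|
$$
has all exponential moments, because $L^0$ has bounded jumps and bounded characteristics. Either $S=S^0$, or $S\geq S^0$ and $\pi\geq0$. In both cases
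\begin{equation}\label{drift}
-\pi(u)S(u)\leq K|S^0(u)|.
\end{equation}
So $Z(T)-Z(u)\leq B$ on the event that no jump $y>r$ occurs in $(u,T]$. This event is independent of $\mathcal F_u$ and has probability at least $e^{-T\nu_1(\bR)}$. For $0<a<1$ it follows that
$$
e^{paZ(u)}\leq e^{T\nu_1(\bR)}\,\bE\bigl[e^{paZ(T)+|p|B}\bigm|\mathcal F_u\bigr].
$$
By H\"older's inequality, the right-hand side is a uniformly integrable martingale. Since $g\geq0$, the local supermartingale $Y$ associated with the strategy $a\pi$ is then of class (D). Thus $\bE[\phi_p(aZ(T))]\leq\phi_p(g(t,s))$. We let $a\to1$ by dominated convergence.

\emph{Part (2).} The strategy $\pi^*(u,S(u-))$ is locally bounded. The condition on $\nu$ ensures that, when $\eps=1$, its wealth a.s.\ never jumps to zero. It is therefore admissible, and by \eqref{ito} the corresponding $Y$ is a local martingale. If $\sup_uY(u)^+$ is integrable, Fatou's lemma gives $\bE[Y(T)]\geq Y(t)$, and the claim follows from part (1). For $p<0$ this is the case because $Y\leq1/|p|$.

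Let $p\geq0$, so that $\eps=1$ and we are in case B. We have $g(u,S(u))\leq g(u,S^0(u))\leq C(1+|S^0(u)|)$. Denote by $y_i$ the jumps larger than $r$, and by $\mathcal E$ the stochastic exponential. The product formula for the wealth and \eqref{drift} give
$$
\sup_ue^{Z+g}\leq e^z\,\Theta\prod_i(1+K\|\psi\|_\infty y_i),\qquad\Theta=e^{C(1+\sup_u|S^0(u)|)}\sup_u\mathcal E\Bigl(\int\pi^*dL^0\Bigr)(u).
$$
Let $\mathcal G$ be generated by the times and sizes of the jumps $y_i$. The process $L^0$ keeps its characteristics when the filtration is enlarged by $\mathcal G$. Since $|\pi^*|\leq K$, the usual $L^2$ estimate for linear equations and the Cauchy-Schwarz inequality yield $\bE[\Theta\,|\,\mathcal G]\leq C$ for a deterministic $C$. If $0<p<1$, we obtain
$$
\bE\Bigl[\sup_ue^{p(Z+g)}\Bigr]\leq C\exp\Bigl\{T\int\bigl[(1+K\|\psi\|_\infty y)^p-1\bigr]\nu_1(dy)\Bigr\}<\infty.
$$
If $p=0$, then $\sup_uY^+\leq|z|+\Theta+\sum_i\log(1+K\|\psi\|_\infty y_i)$, which is integrable by Assumption \ref{A1}(c). \qed

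\subsection*{Proof of Proposition \ref{static}}
Let $(t,s)$ range over a compact set. In case U, the inequality $\phi_p\leq\phi_1$ shows that for $y\leq r$ the integrand in \eqref{f} is at most
$$
e^{\Delta g}-1-\Delta g+\pi\psi y\,(e^{\Delta g}-1)\leq C(1+|\pi|)y^2.
$$
Together with \eqref{tail}, this gives
\begin{equation}\label{coer}
f(\pi;t,s)\leq C(1+|\pi|)-\tfrac12(1-p)\sigma^2\pi^2,
\end{equation}
where $C$ depends on $g$ only through local bounds for $g_s$. Since $f(0;t,s)$ is bounded, the maximization can be restricted to a bounded interval. It is therefore enough to treat case B.

The function $a\mapsto\phi_p(\ell(a)+d)$ has second derivative $(p-\eps)\ell'(a)^2e^{p(\ell(a)+d)}<0$. By Assumption \ref{A1}(a), $f$ is strictly concave in $\pi$ where it is finite. Choose $r_0\in(0,r)$ with $K\|\psi\|_\infty r_0\leq1/2$. For $|y|\leq r_0$ the integrand in \eqref{f} is uniformly $O(y^2)$. For $r_0<|y|\leq r$ it is bounded above, and it is bounded below when $\pi\in(1-\delta)\Pi(t)$. For $y>r$ we have \eqref{tail}.

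Hence $f$ is jointly upper semicontinuous, and jointly continuous for $\pi\in(1-\delta)\Pi(t)$. So there is a unique maximizer. By \eqref{inner}, $f^*$ is a locally uniform limit of continuous functions, and is continuous. If $(t_j,s_j)\to(t,s)$, upper semicontinuity shows that every limit point of $\pi^*(t_j,s_j)$ maximizes $f(\cdot;t,s)$. Thus $\pi^*$ is continuous.

Suppose that $\eps=1$ and that $\nu$ has an atom $y$ with $1+\pi^*\psi y=0$. If $p\leq0$, then $f(\pi^*)=-\infty$, which is impossible. If $0<p<1$, pass from $\pi^*$ to $(1-\delta)\pi^*$. The term $\phi_p$ at the atom increases by a positive multiple of $\delta^p$, while the rest of $f$ decreases by at most $C\delta$, by concavity. For small $\delta$ this contradicts maximality.

It remains to prove the Lipschitz property. Fix $t,s,s'$, and put
$$
\pi=\pi^*(t,s),\qquad a=\ell(\pi\psi y)+\Delta g(t,s),\qquad d=\Delta g(t,s')-\Delta g(t,s).
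$$
Since $g\in\cC_0$, we have $|d|\leq C|s-s'|\min(|y|,1)$. By \eqref{add}, when $s$ is replaced by $s'$ the integrand in \eqref{f} changes by
$$
e^{pa}\phi_p(d)-d\,1_{\{y\leq r\}}.
$$
This is $O(y^2|s-s'|)$ for $|y|\leq r_0$, and $O((1+e^{pa})|s-s'|)$ for $|y|>r_0$. Furthermore,
$$
\int_{|y|>r_0}e^{pa}\,\nu(dy)\leq C.
$$
For $p\geq0$ this follows from the upper bounds on the integrand found above. For $p<0$ it follows from $e^{pa}=1+p\,\phi_p(a)$, because $f(\pi;t,s)\geq f(0;t,s)$ bounds $\int_{|y|>r_0}\phi_p(a)\,\nu(dy)$ from below. The other terms of $f$ are locally Lipschitz in $s$. Therefore
$$
f^*(t,s')\geq f(\pi;t,s')\geq f^*(t,s)-C|s-s'|,
$$
and we conclude by exchanging $s$ and $s'$. \qed

\subsection*{Proof of Lemma \ref{barrier}}
By continuous dependence, for some small $\eta>0$ there is a positive solution on $[0,T]$ of
\begin{equation}\label{ric2}
(1-p)a'+p\sigma^2a^2-2\lambda a+\lambda^2/\sigma^2=-\eta,\qquad a(T)=\eta.
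\end{equation}
Let $\chi\in C^2(\bR)$ be convex, with $\chi=0$ on $[0,\infty)$ and $\chi''=1$ on $(-\infty,-1]$. Put $K_1=\|\pi_1\|_\infty$ and
$$
\bar g(t,s)=a(t)\chi(s)+K_1\sqrt{1+s^2}+c\,(T-t),
$$
where $c>0$ is chosen below. If $\nu_1\neq0$, then $K_1=0$. Hence $\bar g\in\cC$ in all cases.

Write $w=\bar g_s$ and $A=1+|\pi|+|w|$. For $0<y\leq r$ we have $\Delta\bar g\leq K_1\psi y$ and $|\Delta\bar g-w\psi y|\leq Cy^2$. Since $\phi_p\leq\phi_1$, the total $\nu_0$-integrand in $\cL\bar g+f(\pi)$ is at most
\begin{align*}
&(1+\pi\psi y)e^{\Delta\bar g}-1-(\pi+w)\psi y\\
&\qquad=(e^{\Delta\bar g}-1-\Delta\bar g)+(\Delta\bar g-w\psi y)+\pi\psi y\,(e^{\Delta\bar g}-1)\leq C\min(A^2y^2,Ay).
\end{align*}
By dominated convergence, the $\nu_0$-integral of the last expression is $o(A^2)$ as $A\to\infty$. By \eqref{tail}, the $\nu_1$-integral is at most $CA$. As $\bar g_{ss}$ is bounded, for every $\delta>0$ we obtain
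\begin{equation}\label{bar}
\begin{split}
\bar g_t+\cL\bar g+f(\pi)\leq{}&a'\chi-c+(b-\lambda s)(\pi+w)\\
&+\tfrac12\sigma^2\bigl(p(\pi+w)^2-\pi^2\bigr)+\delta(\pi^2+w^2)+C_\delta,
\end{split}
\end{equation}
where $C_\delta$ does not depend on $c$. Take $\delta<\frac14(1-p)\min\sigma^2$.

For $s\geq0$ we have $\chi=0$ and $w=K_1s/\sqrt{1+s^2}$. Since $\pi\geq-K_1$,
$$
-\lambda s(\pi+w)\leq\lambda s(K_1-w)\leq C.
$$
The remaining terms form a polynomial in $\pi$ with bounded coefficients and a uniformly negative leading coefficient. So the right-hand side of \eqref{bar} is at most $C-c$.

For $s\leq0$ we have $w=as+O(1)$ and $\chi=s^2/2+O(1+|s|)$. Maximizing over all real $\pi$, we bound the right-hand side of \eqref{bar} by
$$
\frac{s^2}2\left[a'-2\lambda a+p\sigma^2a^2+\frac{(\lambda-p\sigma^2a)^2}{(1-p)\sigma^2}+O(\delta)\right]+C_\delta(1+|s|)-c.
$$
By \eqref{ric2}, the bracket equals $-\eta/(1-p)+O(\delta)$. For small $\delta$ the whole expression is therefore at most $C-c$. Choosing $c$ large completes the proof. \qed

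\end{document}
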